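\documentclass[12pt]{article}
\usepackage[left=2.5cm, right=2.5cm, top=2.5cm, bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prob}{\mathbb{P}}
\newcommand*{\one}[1]{\mathbf{1}\{#1\}}
\newcommand*{\zl}{\underline{z}}
\newcommand*{\zh}{\overline{z}}

\title{Learning driven by the desire to differ\\ from past and future movers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congestion is caused by later movers as well as earlier ones, so an agent who reveals information risks being imitated. This paper shows that information is nonetheless aggregated in every equilibrium when congestion is strong enough. There are $n$ agents, two actions, two states and a linear congestion cost. Signals are bounded and satisfy a balance condition that holds for all symmetric signals, however weak. If the maximal congestion cost is at least the reward for being right, then the expected distance from the full-information allocation is $O(\ln n)$ agents. If the two are equal, then the expected number of mistakes is of order $\ln n$, the best order attainable by any strategies. Congestion proportional to the share of predecessors alone leads to polynomially many mistakes.
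\end{abstract}

This paper asks whether a society learns from observed choices when each member wants to differ from all the others, including those who have yet to move. A firm's profit in a market falls with later entry as much as with earlier entry. The same is true of a researcher's return from a topic, or a farmer's from a crop.

In the model of \cite{banerjee1992} and \cite{bikhchandani+1992}, bounded private signals lead to a wrong herd with positive probability \citep{smith+sorensen2000}. \cite{eyster+2014} add congestion costs. When the cost of an action is $k$ times the share of predecessors who took it, learning is complete if $k$ reaches the reward for the correct action. \cite{heinsalu2019} points out that a smaller cost may increase herding, because it changes what successors infer from an action. \cite{ivanik+lukyanov2026} add costly information acquisition. In all three papers, only predecessors cause congestion. An agent then does not care what successors infer, and solves a one-person decision problem.

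Once successors cause congestion, the inference studied by \cite{heinsalu2019} enters the payoff, and the model becomes a signalling game among $n$ agents. Someone who leaves a crowded action may be thought to have a strong signal and be followed by everyone else. The desire to differ is then a reason to stay in the crowd. With infinitely many agents and a large $k$, this threat indeed sustains an equilibrium in which no signal is ever used (Proposition~\ref{prop:infinite}). The share taking the same action in that equilibrium tends to one as the desire to differ grows.

The main result is that in a finite population, such threats cannot stop learning. Normalise the reward for the correct action to $1$. Suppose that signals are bounded and \emph{balanced}, a condition met by every symmetric signal distribution. Theorem~\ref{thm:main} shows that if $k\geq1$, then in every equilibrium the expected distance between the numbers taking each action and their full-information values is $O(\ln n)$. If $k\leq1$, then the expected number of mistakes in every equilibrium is of exact order
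\[
(1-k)n+\ln n,
\]
with the lower bound given by Proposition~\ref{prop:lower}. Mixed and history-dependent strategies are allowed, and a deviation may be attributed to any signal.

At $k=1$, selfish agents thus make the same order of mistakes as a planner who could dictate how each of them uses the private signal. Moreover, concern about imitation helps. When the cost depends on the share of predecessors only, the expected number of mistakes grows at least as a power of $n$ for every $k$ (Proposition~\ref{prop:backward}).

I know of no earlier result on aggregation in all equilibria of a herding model with congestion from successors. The closest game is the sequential parimutuel betting of \cite{koessler+2008}, in which the separating equilibrium disappears when there are many bettors. \cite{drehmann+2007} study payoff externalities in a cascade experiment, and \cite{milchtaich1998} studies sequential congestion games under complete information. Agents also care about successors in \cite{callander2007} and \cite{ali+kartik2012}, but want to join the majority or want others to be right.

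The congestion cost acts as a price, and prices remove cascades in \cite{avery+zemsky1998} and aggregate the information of strategic traders in \cite{ostrovsky2012}. There, the price of a trade is settled when the trade is made. Here, everyone pays the closing price. \cite{peres+2020} obtain logarithmically many mistakes with binary signals by having some agents follow their signals at an exogenously chosen rate. In the present paper all agents are rational, and the payoffs need no tuning to the signal distribution.

Section~\ref{sec:model} describes the game, Section~\ref{sec:results} contains the results and proofs, and Section~\ref{sec:discussion} discusses their scope. The appendix extends the aggregation result to nonlinear, state-dependent congestion when some signals are strong enough.

\section{Model}
\label{sec:model}

Players $i=1,\ldots,n$, with $n\geq2$, move in order. Player $i$ sees the earlier actions and a private signal, and chooses $a_i\in\{L,R\}$. The state is $\theta\in\{L,R\}$, and the prior probability of $R$ is $p_0\in(0,1)$. Payoffs are
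\begin{align}
\label{payoff}
u_i=\one{a_i=\theta}-\frac{k}{n-1}\sum_{j\neq i}\one{a_j=a_i},\qquad k\geq0.
\end{align}
A \emph{mistake} is an action different from $\theta$, and $M$ is the number of mistakes. In a large population that knows the state, nobody makes a mistake if $k\leq1$. If $k\geq1$, then the share of mistakes that equalises the payoffs of the two actions is $\frac{k-1}{2k}$.

Write $\Prob_\theta$ and $\E_\theta$ for probability and expectation in state $\theta$. Signals are i.i.d.\ given the state. A signal is identified with its likelihood ratio $z=d\Prob_R/d\Prob_L$. The smallest closed interval containing the support of $z$ is $[\zl,\zh]$. Throughout, signals are informative and bounded: $0<\zl<1<\zh<\infty$. They are \emph{balanced} if
\begin{align}
\label{balance}
\zl+\zh>2\qquad\text{and}\qquad 1/\zl+1/\zh>2.
\end{align}
Symmetric signals, such as those in \cite{heinsalu2019}, are balanced because $\zl\zh=1$. So are all signals with $\zl\leq\frac12$ and $\zh\geq2$. A binary signal is balanced if and only if it is more likely to be right than wrong in each state.

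A history $h$ is a sequence of at most $n$ actions, and $ha$ is $h$ followed by $a$. The public belief in state $R$ is $\mu(h)$, and the public odds are $o(h)=\mu(h)/(1-\mu(h))$, starting from $o_0=p_0/(1-p_0)$. An \emph{equilibrium} consists of behaviour strategies and beliefs with the following two properties at every nonterminal $h$. First, the mover best responds given the odds $o(h)z$, for almost every $z$. Second, $o(ha)=o(h)z^a$ for some $z^a\in[\zl,\zh]$ that may depend on $h$, where
\[
z^a=\frac{\Prob_R(a|h)}{\Prob_L(a|h)}=\E_L[z|h,a]
\]
whenever $a$ has positive probability at $h$. With finitely many signals, every sequential equilibrium has these properties. An equilibrium always exists.\footnote{The mover's rule at $h$ matters only through the pair $(\Prob_L(R|h),\Prob_R(R|h))$, which ranges over a compact convex set. Require each action to have probability at least $\varepsilon$ after every signal. Beliefs and payoffs are then continuous in these pairs, and the payoff of the mover at $h$ is affine in the pair at $h$. Apply Kakutani's theorem and take a convergent subsequence as $\varepsilon\to0$.}

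Conditioning on $h$, whether on or off the equilibrium path, refers to play by the equilibrium strategies from $h$ onward. Without a subscript, $\Prob(\cdot|h)=\mu(h)\Prob_R(\cdot|h)+(1-\mu(h))\Prob_L(\cdot|h)$. History $h$ is an \emph{$R$-herd} if all remaining players choose $R$ with probability one, and similarly for $L$. A terminal history is a herd of both kinds. The \emph{mirror image} of a statement is obtained by exchanging $L$ and $R$, which replaces $z$ by $1/z$ and preserves \eqref{balance}.

\section{Stakes and best responses}
\label{sec:results}

\begin{thm}
\label{thm:main}
Assume that signals are bounded and balanced. There is a constant $C$, depending only on the signal distribution, such that the following hold for every $n\geq2$, every prior and every equilibrium.
\\(a) If $k\geq1$, then $\E\left|M-\frac{k-1}{2k}n\right|\leq C\ln n$.
\\(b) If $k\leq1$, then $\E M\leq C[(1-k)n+\ln n]$.
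\end{thm}
By Markov's inequality, if $k\geq1$, then a strict majority chooses the correct action with probability at least $1-2Ck(\ln n)/n$.

The proof takes five lemmas. Part (b) is trivial for $k<\frac12$, so assume $k\geq\frac12$ and fix an equilibrium. Let $N=(n-1)/k$ and $d=(N-n)/2\leq n/2$. Define
\[
\lambda(h)=d+\#\{L\text{ in }h\},\qquad \rho(h)=d+\#\{R\text{ in }h\},
\]
and write $\lambda_n,\rho_n$ for their values at the end of the game. Then $\lambda_n+\rho_n=N$. Substituting into \eqref{payoff} shows that the rescaled payoff $Nu_i-d-1$ is
\begin{center}
\begin{tabular}{lrr}
\hline
 & $\theta=R$ & $\theta=L$\\
\hline
$a_i=R$ & $\lambda_n$ & $-\rho_n$\\
$a_i=L$ & $-\lambda_n$ & $\rho_n$\\
\hline
\end{tabular}
\end{center}
Each player therefore bets on the state, and the \emph{stake} won or lost is $M+d$. The aim is to show that the stake is small. Let $\ell=\lambda^+$ and $r=\rho^+$ be the positive parts, and define
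\[
A(h)=\E_R[\lambda_n^+|h],\qquad B(h)=\E_L[\rho_n^+|h].
\]
Then $\ell\leq A\leq2n$ and $r\leq B\leq2n$. The processes $\mu$, $\mu A$ and $(1-\mu)B$ are martingales under $\Prob(\cdot|h)$. When $h$ is fixed, it is omitted, and a superscript $a$ denotes the value at $ha$. For example, $A^L=A(hL)$ and $o^L=oz^L$.

Call $h$ \emph{active} if it is not an $R$-herd and $\mu(h)A(h)>3$.

\begin{lemma}
\label{lem:br}
(a) If $\rho(h)<N+1$, then play from $h$ ends with $\lambda_n>-1$ almost surely.
\\(b) At an active history, $A^R+A^L-2>1$, and the mover chooses $L$ below a cutoff signal and $R$ above it. Every $z$ for which $L$ is optimal satisfies
\begin{align}
\label{ic}
oz(A^R+A^L-2)\leq B^R+B^L.
\end{align}
If $L$ has positive probability, then $z^L\leq1$ and \eqref{ic} holds for $z=z^L$.
\end{lemma}
\begin{proof}
(a) If $\rho\geq N$ at some history, then every continuation has $\lambda_n\leq0<\rho_n$, so $L$ is strictly optimal. Hence $\rho$ stays below $N+1$, and $\lambda_n=N-\rho_n>-1$.

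(b) Action $L$ is optimal if and only if
\begin{align}
\label{exact}
oz\bigl(\E_R[\lambda_n|hR]+\E_R[\lambda_n|hL]\bigr)\leq \E_L[\rho_n|hR]+\E_L[\rho_n|hL].
\end{align}
Since $A>0$ requires $\rho(h)<N$, part (a) applies at both $hR$ and $hL$. The bracket on the left is therefore at least $A^R+A^L-2\geq A-2>1$, which gives the cutoff property. The right side is at most $B^R+B^L$, which gives \eqref{ic}. Finally, $z^L$ is the mean under $\Prob_L$ of the signals that choose $L$. These are the lowest signals, and $\E_Lz=1$.
\end{proof}

Choose $\gamma,t\in(0,1)$ such that
\begin{align}
(1-\gamma)(2-t)\zh&\leq t(1+\gamma)\zl,\label{c1}\\
1-\gamma&\leq t\min\{\zl,1/\zh\},\label{c2}\\
1+\gamma&\leq t^2\min\{\zh,1/\zl\}.\label{c3}
\end{align}
This is possible by balance. At $t=1$ and $\gamma=(\zh-\zl)/(\zh+\zl)$, condition \eqref{c1} is an equality, and \eqref{balance} makes \eqref{c2} and \eqref{c3} strict. Raise $\gamma$ slightly and then lower $t$ slightly. Each condition is its own mirror image. Put $q=(1+\gamma)^{-1/2}<1$ and $\delta=qt$.

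The argument bounds the expected stake in each state by a fraction $t$ of that in the other state, with an allowance for mistakes already made. The two \emph{excess stakes} are
\begin{align*}
F=\mu(A-\gamma\ell)-t(1-\mu)B,\qquad G=(1-\mu)(B-\gamma r)-t\mu A.
\end{align*}
Let $w=\mu+\delta(1-\mu)$, and let $K$ be the smallest nonnegative number such that
\begin{equation}
\label{K}
\begin{aligned}
F&\leq Kw&&\text{at every history that is not an $R$-herd},\\
G&\leq K(1-\mu+\delta\mu)&&\text{at every history that is not an $L$-herd}.
\end{aligned}
\end{equation}
Histories off the equilibrium path are included, so $K$ limits every threat that the equilibrium can use. It is finite because there are finitely many histories.

Herds are excluded from \eqref{K} because the belief may overshoot when a herd starts. The next lemma shows that the overshoot does not carry back to earlier histories. The reason is that the player who starts an $R$-herd chooses $L$ after some signals. Define $\hat F=0$ at $R$-herds and $\hat F=F^+$ elsewhere.

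\begin{lemma}
\label{lem:step}
At an active history $h$,
\[
\hat F(h)\leq\sum_{a}\Prob(a|h)\Bigl[\hat F(ha)+5\cdot\one{a=L\text{ or }ha\text{ is an $R$-herd}}\Bigr].
\]
\end{lemma}
\begin{proof}
First, if $L$ has positive probability, then
\begin{align}
\label{Lchild}
F(hL)^+\leq\hat F(hL)+2.
\end{align}
This needs proof only when $hL$ is an $R$-herd. In that case $A^L=\ell(hL)\leq A^R+1$ and $B^R\leq B^L+1$. Then \eqref{ic} gives $o^L(2A^L-3)\leq2B^L+1$, so $\mu^LA^L\leq(1-\mu^L)B^L+\frac32$. Since $1-\gamma\leq t$, it follows that $F(hL)=(1-\gamma)\mu^LA^L-t(1-\mu^L)B^L\leq\frac32$.

The count $\ell$ rises only after $L$, and by at most one. The martingale properties thus give
\begin{align}
\label{average}
F(h)\leq\Prob(R|h)F(hR)+\Prob(L|h)[F(hL)+1].
\end{align}
Together with \eqref{Lchild}, this proves the lemma unless $R$ has positive probability and $hR$ is an $R$-herd.

Consider that remaining case. Since $h$ is not an $R$-herd, $\pi:=\Prob_L(R|h)$ lies in $(0,1)$. With $\ell=\ell(h)$,
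\begin{align}
\label{herdfacts}
A^R=\ell\leq A^L,\qquad B^L\leq B^R,\qquad oz^L(\ell+A^L-2)\leq B^R+B^L.
\end{align}
Let $D^a=oz^a(A^a-\gamma\ell)-tB^a$ and $D=F(h)/(1-\mu)=\pi D^R+(1-\pi)D^L$. The claim is that
\begin{align}
\label{claim}
D\leq(1-\pi)(D^L)^++2o.
\end{align}

Suppose $1-\pi\geq t/2$, and put $s=t/(2-t)$. From $t-s=s(1-t)$ and $B^R\geq B^L$ it follows that $tB^R+stB^L\geq s(B^R+B^L)$. By \eqref{herdfacts} and \eqref{c1},
\[
D^R+sD^L\leq o\ell\bigl[(1-\gamma)z^R-s(1+\gamma)z^L\bigr]+2soz^L\leq2o.
\]
Also $s\pi\leq t/2\leq1-\pi$. The identity $D=\pi(D^R+sD^L)+(1-\pi-s\pi)D^L$ now gives \eqref{claim}.

Suppose instead $1-\pi<t/2$. Then $\pi>\frac12$, so $B\geq\frac12(B^R+B^L)$. By \eqref{herdfacts},
\[
D\leq o\Bigl[\pi z^R\ell+(1-\pi)z^LA^L-\gamma\ell-\tfrac t2z^L(\ell+A^L-2)\Bigr].
\]
The coefficient of $A^L$ is negative, so $A^L$ may be replaced by $\ell$. Using $\pi z^R+(1-\pi)z^L=1$ and \eqref{c2} yields $D\leq o\ell(1-\gamma-tz^L)+o\leq o$. Again \eqref{claim} holds.

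Multiply \eqref{claim} by $1-\mu$. Since $(1-\mu)(1-\pi)=\Prob(L|h)(1-\mu^L)$ and $(1-\mu^L)D^L\leq F(hL)+1$, inequality \eqref{Lchild} gives $F(h)\leq\Prob(L|h)\hat F(hL)+5$. The indicator in the statement equals one for both actions, so the proof is complete.
\end{proof}

By Lemma~\ref{lem:step}, an excess stake $F$ must be accounted for by later choices of $L$. These are of two kinds. Call an active history \emph{pooling} if \eqref{ic} holds for $z=t\zh$, which is close to the strongest signal in favour of $R$. At a pooling history, $L$ may reveal nothing. However, deterring such a signal from $R$ takes a threat that exceeds the excess stake it sustains by a fixed factor, up to an additive constant.

\begin{lemma}
\label{lem:threat}
If $h$ is pooling and $L$ has positive probability at $h$, then $F(hL)\leq qKw(hL)+2$.
\end{lemma}
\begin{proof}
The pooling inequality is $t\zh o(A^R+A^L-2)\leq B^R+B^L$. It implies
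\begin{align}
\label{threat}
t\zh oA^L\leq(1+\gamma)B^L+K(1+\delta\zh o)+1+2t\zh o.
\end{align}
To see this, suppose first that $hR$ is an $L$-herd. Then $B^R=r(hR)\leq B^L+1$ and $A^R\geq A^L-1$. Thus $t\zh o(2A^L-3)\leq2B^L+1$, which is stronger than \eqref{threat}. If $hR$ is not an $L$-herd, then the bound on $G$ in \eqref{K} applies there, whether or not $R$ has positive probability. Since $o^R\leq\zh o$ and $r(hR)\leq B^L+1$,
\[
B^R-t\zh oA^R\leq B^R-to^RA^R\leq\gamma r(hR)+K(1+\delta o^R)\leq\gamma B^L+1+K(1+\delta\zh o).
\]
Adding this to the pooling inequality gives \eqref{threat}.

Multiply \eqref{threat} by $z^L/(t\zh)$, recalling that $z^L\leq1$. Condition \eqref{c3} gives $(1+\gamma)/(t\zh)\leq t$ and $1/(t\zh)\leq q\delta$, while $\delta/t=q$. Therefore
\[
o^LA^L-tB^L\leq qK(\delta+o^L)+2(1+o^L).
\]
Multiplying by $1-\mu^L$ and using $\ell(hL)\geq0$ proves the result.
\end{proof}

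At the other active histories, a choice of $L$ is informative, so it cannot occur often. Start play from any history $h_0$. Stop as soon as the current history is inactive, or $L$ has just been chosen at a pooling history. Denote the stopped history by $h_T$, and the number of choices of $L$ between $h_0$ and $h_T$ by $J$. Below, $C_1$ and $C_2$ depend only on the signal distribution.

\begin{lemma}
\label{lem:count}
$\E[J|h_0]\leq C_1\ln n$.
\end{lemma}
\begin{proof}
Before stopping, the odds change only at active histories where $L$ has positive probability. At such a history, $\mu A>3$ gives $o>1/n$, and Lemma~\ref{lem:br}(b) gives $o\zl\leq B^R+B^L\leq4n$. Each change multiplies the odds by a number in $[\zl,\zh]$. Hence
\begin{align}
\label{range}
|\ln o(h_T)-\ln o(h_0)|\leq\ln(4n^2/\zl)+\ln(\zh/\zl).
\end{align}

At an active history that is not pooling, every signal $z\geq t\zh$ chooses $R$. If $L$ has positive probability there, then the cutoff property gives $z^L\leq\zeta:=\E_L[z|z<t\zh]$. Here $\zeta<1$, because $1<t\zh<\zh$.

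Let $\phi(y)=y-1-\ln y\geq0$ and $c_0=\min\{\phi(\zeta),\phi(1/\zeta)\}>0$. The expected increment of $\ln o$ in state $R$, and that of $-\ln o$ in state $L$, are respectively
\[
\sum_a\Prob_R(a|h)\phi(1/z^a)\qquad\text{and}\qquad\sum_a\Prob_L(a|h)\phi(z^a).
\]
The increment for state $\theta$ is always nonnegative, and is at least $c_0\Prob_\theta(L|h)$ at an active history that is not pooling. At most one of the $J$ choices is made at a pooling history. Summing up to the stopping time shows that $c_0\E_\theta[J-1|h_0]$ is at most the right side of \eqref{range}, in each state.
\end{proof}

\begin{lemma}
\label{lem:K}
$K\leq C_2\ln n$.
\end{lemma}
\begin{proof}
Let $h_0$ be any history that is not an $R$-herd. Entering an $R$-herd stops the process, so Lemma~\ref{lem:step} gives
\[
F(h_0)\leq\E[\hat F(h_T)|h_0]+5\E[J+1|h_0].
\]
If $h_T$ is an $R$-herd, then $\hat F(h_T)=0$. If it is otherwise inactive, then $\hat F\leq\mu A\leq3$ there. In the remaining case Lemma~\ref{lem:threat} applies. Thus $\hat F(h_T)\leq qKw(h_T)+3$ in all cases. The process $w$ is a martingale and $w\geq\delta$, so
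\[
F(h_0)\leq\Bigl(qK+\frac{8+5C_1\ln n}{\delta}\Bigr)w(h_0).
\]
The mirror image of this inequality holds for $G$, after enlarging $C_1$ if necessary. By the minimality of $K$, $(1-q)K\leq(8+5C_1\ln n)/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the empty history, $\ell=r=d^+$ and $\mu A+(1-\mu)B=\E(M+d)^+$. If the empty history is not a herd, then adding the two inequalities in \eqref{K} gives
\[
(1-t)\,\E(M+d)^+\leq\gamma d^++2K.
\]
If it is an $R$-herd, then $A=d^+$ and $B=d+n$. The last player chooses $R$ at the public belief $p_0$ after almost every signal. Averaging the reverse of \eqref{exact} over signals gives $p_0(2d+1)\geq(1-p_0)(2B-1)$. Thus $(1-p_0)B\leq p_0d+\frac12$ and $\E(M+d)^+\leq2d^++\frac12$. An $L$-herd is the mirror image. In all cases,
\begin{align}
\label{final}
\E(M+d)^+\leq\frac{2d^++2C_2\ln n+1}{1-t}.
\end{align}

If $k\geq1$, then $d=-\frac{k-1}{2k}n-\frac1{2k}<0$. Lemma~\ref{lem:br}(a) and its mirror image give $M+d>-1$. Therefore $|M-\frac{k-1}{2k}n|\leq(M+d)^++\frac32$, and \eqref{final} proves (a). If $\frac12\leq k\leq1$, then $-\frac12\leq d\leq(1-k)n$. Therefore $M\leq(M+d)^++\frac12$, and \eqref{final} proves (b).
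\end{proof}

\begin{example}
Let the signal be binary and correct with probability $\frac23$ in each state. Then $\zh=2$ and $\zl=\frac12$, and \eqref{c1}--\eqref{c3} hold with $\gamma=0.7$ and $t=0.95$. The contraction factor in Lemma~\ref{lem:threat} is $q\approx0.77$.
\end{example}

The intuition for the theorem is that threats of imitation must escalate. Suppose that too many players are to choose $L$ regardless of their signals. A player with a good signal about $R$ obeys only if a deviation would send too many successors to $R$. Those successors must in turn be kept from $L$ by a further threat. Each threat has to cover both the previous imbalance and the value of the deviator's private information. Stakes in a finite population are bounded, so the escalation cannot continue. What remains is informative play, and about $\ln n$ informative choices make the public belief nearly certain.

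The next result shows that part (b) of the theorem is sharp for all $k\leq1$. Its first half is a standard change-of-measure argument in the manner of \cite{lai+robbins1985}. Balance is not needed in the rest of this section. Write $\Lambda=\zh/\zl$.

\begin{prop}
\label{prop:lower}
There is $c>0$, depending only on the signal distribution and the prior, such that
\\(a) every strategy profile, whether an equilibrium or not, has $\E M\geq c\ln n$;
\\(b) if $k<1$, then every equilibrium has $\E M\geq c(1-k)n$.
\end{prop}
\begin{proof}
(a) The relative entropy of the action at $h$ in state $R$, with respect to state $L$, is at most $\sum_a\Prob_R(a|h)(z^a-1)$. The term for $L$ is at most $\Lambda\Prob_R(L|h)$. So is the term for $R$, which equals $z^R[\Prob_L(L|h)-\Prob_R(L|h)]$. By the chain rule, the relative entropy $I$ of the whole action sequence is at most $2\Lambda V$, where $V=\E_RM+\E_LM$.

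The inequality of \cite{bretagnolle+huber1979} states that $\Prob_R(W^c)+\Prob_L(W)\geq\frac12e^{-I}$ for every set $W$ of action sequences. Let $W$ be the event that a strict majority chooses $R$. By Markov's inequality, the left side is at most $2V/n$. Hence $n\leq4Ve^{2\Lambda V}\leq e^{(4+2\Lambda)V}$. Finally, $\E M\geq\min\{p_0,1-p_0\}V$.

(b) Under any strategies, the mover at $h$ makes a mistake with probability
\begin{align}
\label{error}
\mu\Prob_R(L|h)+(1-\mu)\Prob_L(R|h)\geq\zl\,\mu(1-\mu).
\end{align}
Congestion costs lie in $[0,k]$, so an action is strictly optimal when the private odds in its favour exceed $Q=(1+k)/(1-k)$. The public odds thus move only while they lie in $[1/(Q\zh),Q/\zl]$. On the equilibrium path they stay between $\min\{o_0,1/(Q\Lambda)\}$ and $\max\{o_0,Q\Lambda\}$. The right side of \eqref{error} is then at least $c(1-k)$.
\end{proof}

Theorem~\ref{thm:main} has no counterpart in the proportional-cost model of \cite{eyster+2014} and \cite{heinsalu2019}, even at the cost $k=1$ that aligns private and social rankings of the actions under full information.

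\begin{prop}
\label{prop:backward}
Replace the congestion cost in \eqref{payoff} by $\frac{k}{i-1}\sum_{j<i}\one{a_j=a_i}$, which is zero for $i=1$. For each $k\geq0$, signal distribution and prior, there are $c,\alpha>0$ such that $\E M\geq cn^{\alpha}$ for every $n$ and every equilibrium.
\end{prop}
\begin{proof}
If $k<1$, then the proof of Proposition~\ref{prop:lower}(b) applies unchanged. If $k>1$, then nobody joins a share of predecessors above $\frac{k+1}{2k}$, so $M\geq\frac{k-1}{2k}n-1$. Small $n$ are covered by \eqref{error} for player $1$.

Let $k=1$. Denote the odds, the belief and the action counts after $i$ moves by $o_i,\mu_i,R_i,L_i$. Player $2$ always differs from player $1$, so $R_2=L_2=1$ and $o_2=o_1$. For $i\geq2$, player $i+1$ chooses $L$ only if $o_iz\leq R_i/L_i$.

Put $H=\max\{2\Lambda,\,o_0\zh,\,1/(o_0\zl)\}$. Then $o_i\leq HR_i/L_i$ for all $i\geq2$, by induction. Indeed, if player $i+1$ chooses $R$ for sure, then the odds are unchanged and the ratio rises. Otherwise, $o_{i+1}\leq\Lambda R_i/L_i\leq2\Lambda R_{i+1}/L_{i+1}$.

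It follows that $1-\mu_i\geq L_i/(Hi)$, and symmetrically $\mu_i\geq R_i/(Hi)$. Hence
\[
2\mu_i(1-\mu_i)\geq\frac{\mu_iL_i+(1-\mu_i)R_i}{Hi}.
\]
The expectation of the numerator is the expected number $m_i$ of mistakes among the first $i$ players. By \eqref{error}, $m_{i+1}\geq(1+\alpha/i)m_i\geq(1+1/i)^\alpha m_i$, where $\alpha=\zl/(2H)<1$. Since $m_2=1$, this gives $m_n\geq(n/2)^\alpha$.
\end{proof}

The difference between the two models is in the treatment of early mistakes. When the cost depends on the share of predecessors, early mistakes are a large part of that share. They keep the popular action cheap, which holds back learning and causes further mistakes. Under \eqref{payoff}, the same mistakes are a negligible part of the final share.

Finiteness of the population is essential for Theorem~\ref{thm:main}. Suppose that there are infinitely many players, with payoffs $\one{a_i=\theta}-kx_{a_i}$. Here $x_R$ is the upper limit of the share choosing $R$, and $x_L=1-x_R$.

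\begin{prop}
\label{prop:infinite}
Let $S=2\zh/[o_0\zl(\zh-1)]$. If $k\geq1+2S$, then the infinite game has an equilibrium in which no action depends on a signal and $x_R=1-S/k$ in both states.
\end{prop}
\begin{proof}
Define the closing price $P=\frac12+k(x_R-\frac12)$. Up to a common constant, a player with posterior $p$ gets $p-P$ from $R$ and $P-p$ from $L$. Put $e_j=\frac{k-1}{2}-S\zh^{\,-j}\geq0$. Each of the prices $1\pm e_j$ is generated by some deterministic sequence of actions.

Players start with a sequence that generates $1+e_0$, for which $x_R=1-S/k$. After the $j$th deviation, they switch to a sequence generating $1+e_j$ if the deviation was to $R$, and $1-e_j$ if it was to $L$. Every deviation is attributed to the signal $\zh$. After $j$ deviations, the mover's posterior thus satisfies $2(1-p)\leq2/(o_0\zh^{\,j}\zl)=e_{j+1}-e_j$.

A player told to choose $R$ gets at least $-(1-p)-e_j$ by obeying, and $1-p-e_{j+1}$ by deviating. A player told to choose $L$ gets at least $-e_j$ by obeying, and at most $-e_{j+1}$ by deviating. Neither deviation is profitable.
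\end{proof}

\section{Discussion}
\label{sec:discussion}

For balanced signals, the threshold $k=1$ for aggregation survives the move from a sequence of decision problems to a signalling game, and does so without any equilibrium selection. At the threshold, the congestion cost can be read as a fee equal to the share of others who end up making the same choice. Levying this fee requires no knowledge of the state, the prior or the signal distribution. It brings the expected number of mistakes from order $n$ down to the optimal order $\ln n$.

The constant in Theorem~\ref{thm:main} is not optimised and is large for weak signals. The theorem concerns large populations, so it leaves room for the short-run increases in herding found by \cite{heinsalu2019}. For $k>1$, the rate $\ln n$ is only claimed as an upper bound. Proposition~\ref{prop:infinite} shows that an infinite population is a poor approximation to a large one in this game. Its construction attributes even a deviation to $L$ to a signal favouring $R$, but Theorem~\ref{thm:main} allows such beliefs too.

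Balance is used only to choose the constants in \eqref{c1}--\eqref{c3}. Whether the theorem holds for all unbalanced signals is not settled here. Unbounded signals and more than two actions or states are also outside its scope. Linearity and symmetry of the congestion cost can be dropped if the strongest signals pass an explicit finite threshold, as the appendix shows.

\appendix
\section{Learning under nonlinear congestion}
\label{sec:nonlinear}

Timing, signals and equilibrium are as in Section~\ref{sec:model}. The payoff is now $u(a_i,\theta,x)$, where $x$ is the share of all $n$ players who choose $R$. Both actions are congestible, with slopes that differ by a factor of at most $\kappa\geq1$. After a rescaling of payoffs, this means that for all $\theta$ and $x<x'$,
\[
\frac{u(R,\theta,x)-u(R,\theta,x')}{x'-x}\in[1,\kappa],\qquad
\frac{u(L,\theta,x')-u(L,\theta,x)}{x'-x}\in[1,\kappa].
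\]
Assume that congestion can equalise payoffs in each state. That is, there are $0\leq x^*_L<x^*_R\leq1$ with $u(R,\theta,x^*_\theta)=u(L,\theta,x^*_\theta)=:u^*_\theta$. The share $x^*_\theta$ is the full-information allocation.

\begin{thm}
\label{thm:nonlinear}
Assume that signals are bounded, with $\zh>2\kappa^2$ and $\zl<1/(2\kappa^2)$. There is $C$, depending only on $\kappa$ and the signal distribution, such that $\E|x-x^*_\theta|\leq C(\ln n)/n$ for every $n\geq2$, every prior and every equilibrium.
\end{thm}
\begin{proof}
Redefine
\[
\lambda(h)=\#\{L\text{ in }h\}-n(1-x^*_R),\qquad\rho(h)=\#\{R\text{ in }h\}-nx^*_L,\qquad N=n(x^*_R-x^*_L).
\]
Then $\lambda_n=n(x^*_R-x)$ and $\rho_n=n(x-x^*_L)$, so $\lambda_n+\rho_n=N>0$. The rescaled payoff $n(u-u^*_\theta)$ equals the entry in the table of Section~\ref{sec:results} times a factor in $[1,\kappa]$. Take $\gamma=1$ and $t<1/\kappa$ satisfying \eqref{c3}, which the assumption on signals allows. Define $\ell,r,A,B,q,\delta,F,G,w,K$ as before. Call $h$ active if it is not an $R$-herd and $\mu A>2\kappa+1$.

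Lemma~\ref{lem:br}(a) uses only the signs of payoffs and is unchanged. When $\lambda_n>-1$, multiplying $\lambda_n$ by a factor in $[1,\kappa]$ gives at least $\lambda_n^+-\kappa$. Multiplying $\rho_n$ by such a factor gives at most $\kappa\rho_n^+$. Lemma~\ref{lem:br}(b) thus holds with $A^R+A^L-2\kappa>1$ and with \eqref{ic} replaced by
\[
oz(A^R+A^L-2\kappa)\leq\kappa(B^R+B^L).
\]
Since $\gamma=1$, $F\leq0$ at every $R$-herd. Hence $\hat F=F^+$ everywhere, and Lemma~\ref{lem:step} follows from \eqref{average} alone.

Call an active history pooling if $t\zh o(A^R+A^L-2\kappa)\leq B^R+B^L$. The proof of Lemma~\ref{lem:threat} gives \eqref{threat} with the last term multiplied by $\kappa$, and then $F(hL)\leq qKw(hL)+2\kappa$. At an active history that is not pooling, every $z\geq\kappa t\zh$ chooses $R$. Since $1<\kappa t\zh<\zh$, Lemma~\ref{lem:count} holds with $\zeta=\E_L[z|z<\kappa t\zh]$. The proof of Lemma~\ref{lem:K}, with $2\kappa+1$ in place of $3$, gives $K\leq C_2\ln n$, where $C_2$ now depends also on $\kappa$.

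At the empty history $\ell=r=0$. If it is not a herd, then \eqref{K} gives $p_0A+(1-p_0)B\leq2K/(1-t)$. If it is an $R$-herd, then $A=0$. The last player's rescaled gain from $R$ over $L$ is then at most $\kappa$ in state $R$, and at most $\kappa-B$ in state $L$. Optimality of $R$ requires $(1-p_0)B\leq\kappa$. An $L$-herd is the mirror image. Finally, $\lambda_n,\rho_n>-1$ on the equilibrium path, so $n\E|x-x^*_\theta|\leq p_0A+(1-p_0)B+1$.
\end{proof}

\end{document}
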